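# One Task Assignment for All Symmetric Metrics: A Tight log log n Overhead for Crowds with Known, Bounded Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quality-aware crowdsourcing systems such as QASCA use the requester's evaluation metric to decide which questions each worker sees. We determine how much this knowledge can be worth. We consider $n$ questions with a fixed number $\ell$ of labels and a budget of $\Theta(n)$ answers. Each worker's confusion matrix is known when she arrives. Priors, matrix entries and divergences between rows are bounded away from zero.

We give one online strategy that knows neither the metric nor the future workers. With $O(\log\log n)$ times as many answers per worker, it comes within $1/n$ of the optimal adaptive strategy for *every* $[0,1]$-valued metric that treats the questions symmetrically. The factor is $\ell\ln\ln n+O(1)$ for two labels, for the Worker Probability model, and for identical workers. This is optimal up to the additive constant: for identical workers, F-scores alone force $\ell\ln\ln n-O(1)$. If only Accuracy and the F-scores must be matched, to within $\varepsilon\in[1/n,1/10]$, the same bounds hold with $\ln\ln(1/\varepsilon)$ in place of $\ln\ln n$.

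**Keywords:** Crowdsourcing; Online Task Assignment; Evaluation Metrics; Comparison of Experiments

## 1. INTRODUCTION

A requester who crowdsources entity resolution or sentiment analysis can usually afford only a few answers per question. Workers arrive one at a time, and each receives a Human Intelligence Task (HIT) of $k$ questions. Zheng et al. [1] argued that these questions should be chosen with the application's evaluation metric in mind. Their system, QASCA, has one assignment algorithm for Accuracy and another for F-score. They left open how to handle further metrics, and how to serve a requester who has several.

Different metrics do call for different data. A requester who wants high Accuracy should spread her budget. One who wants a short list of almost certain matches should concentrate it on promising questions. Moreover, crowdsourced labels are often reused for purposes that were unknown when they were collected. This raises the question behind quality-aware assignment: *how much budget does knowing the metric save?*

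There are two simple ways to do without the metric. Running a separate campaign for each metric multiplies the budget by the number of metrics. Asking every question until its label is almost certain multiplies it by $\Theta(\log n)$.

**Our solutions.** We show that the right factor is doubly logarithmic, provided that worker qualities are known and nondegenerate and the budget is $\Theta(n)$. The idea is to spend the same amount on every label and on every scale of confidence. Two issues have to be addressed.

- **Arbitrary metrics.** A metric need not be a sum over questions, or even continuous, so its optimal strategy has no usable description. We instead show that our data contain, up to renaming the questions, what any cheaper strategy could have collected.
- **Different workers.** Two strategies show the same worker different questions, so their posteriors rarely coincide. We round both onto one ladder of posteriors. The rounding is exact, and it costs only an additive constant in the factor.

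Our contributions are the following.

(1) We give a criterion under which one strategy is nearly as good as another for all symmetric metrics at once (Lemma 1).

(2) For two labels, a common prior and identical symmetric workers, we give a quota rule with explicit constants for every budget (Theorem 1).

(3) For the regular instances of Section 2.3, we give an online strategy with overhead $O(\log\log n)$. The overhead is $\ell\ln\ln n+O(1)$ for two labels, for the Worker Probability model, and for identical workers (Theorem 2 and Corollary 1).

(4) We prove matching lower bounds for every regular instance with identical workers (Theorem 3).

Section 2 defines the problem. Section 3 compares strategies without reference to a metric. Sections 4 and 5 give the algorithm and the lower bounds. Section 6 discusses related work, and Section 7 concludes. All proofs are in the Appendix.

## 2. THE UNIVERSAL ASSIGNMENT PROBLEM

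### 2.1 Question and Worker Model

The true labels $T=(t_1,\dots,t_n)\in[\ell]^n$ are independent, and $t_i$ has a known prior $Q^0_i$. A fixed sequence of workers $w=1,\dots,m$ arrives, and each does one HIT. Worker $w$ answers $j'$ with probability $M^w_{j,j'}$ when the truth is $j$. Answers are independent given $T$. The matrix $M^w$ is revealed when $w$ arrives.

A *strategy with HIT size $K$* shows each worker at most $K$ distinct questions. It may use earlier answers and private randomness. The posterior of $T$ is always a product distribution. As in [1], we write it as an $n\times\ell$ *distribution matrix* $Q$.

### 2.2 Evaluation Metrics

A *symmetric metric* is a function $F(T,R)\in[0,1]$ of the truth and a result $R$ from a finite set, whose value is unchanged when the questions are renamed in both $T$ and $R$. Examples include Accuracy, macro-averaged scores, precision at a rank, and the indicator that all labels are correct. We put

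$$F(Q)=\max_R\ \mathbb E_{T\sim Q}F(T,R),\qquad \mathrm{val}_F(\pi)=\mathbb E\,F(Q^\pi),$$

where $Q^\pi$ is the final posterior under strategy $\pi$.

For a target label $j$, let TP, FP and FN count true positives, false positives and false negatives. The *F-score* with parameter $\alpha\in(0,1)$ is

$$\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+(1-\alpha)\,\mathrm{FN}},$$

with $0/0=1$. We use its exact expectation. "All F-scores" means all $j$ and all $\alpha$. A *pass/fail metric* is the indicator that TP is at least one given number and FP is at most another.

The *sensitivity* of $F$ is

$$\omega_F(\eta)=\sup\ \mathbb E\max_R|F(T,R)-F(T',R)|.$$

The supremum is over couplings in which $T$ and $T'$ both have law $Q^0$ and $\Pr(t_i\ne t'_i)\le\eta$ for all $i$. Every metric has $\omega_F(\eta)\le n\eta$, and Accuracy has $\omega_F(\eta)\le\eta$.

### 2.3 Universal Strategies

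Let $B=mk$. Let $\mathrm{OPT}_F$ be the best value among strategies with HIT size $k$ that know $F$ and the whole worker sequence in advance.

**DEFINITION 1.** *A strategy $\pi$ is $\varepsilon$-universal for a class of metrics if $\mathrm{val}_F(\pi)\ge\mathrm{OPT}_F-\varepsilon$ for every $F$ in the class. Its overhead is its expected number of answers divided by $B$.*

Thus the metric is used only to select the result, after all answers have been collected.

Let $\mathrm{KL}_w(j,t)$ be the Kullback–Leibler divergence $\sum_a M^w_{j,a}\ln(M^w_{j,a}/M^w_{t,a})$. Fix $\gamma>0$. An instance is *regular* if:

- all entries of $Q^0$ and of every $M^w$ are at least $\gamma$;
- $\mathrm{KL}_w(j,t)\ge\gamma$ for all $w$ and $j\ne t$;
- $\gamma n\le B\le n/\gamma$.

Fix known numbers $d_{jt}\ge1$ for $j\ne t$, and put $d_{jj}=0$. The *strength* of worker $w$ on label $j$ is $I_{w,j}=\min_{t\ne j}\mathrm{KL}_w(j,t)/d_{jt}$. Let $\kappa$ be a known constant such that

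$$I_{w,j}\,d_{jt}\le \mathrm{KL}_w(j,t)\le\kappa\, I_{w,j}\,d_{jt}\qquad\text{for all }w,\ j\ne t.\tag{1}$$

Taking all $d_{jt}=1$, every regular instance allows $\kappa=\gamma^{-1}\ln(1/\gamma)$. We may take **$\kappa=1$** in three cases:

- $\ell=2$, with arbitrary and different confusion matrices;
- the Worker Probability model, in which each worker has her own accuracy and errs uniformly;
- identical workers with any confusion matrix, using $d_{jt}=\mathrm{KL}(j,t)/\gamma$.

**Remarks:** In Sections 4 and 5 the instance is regular, $\ell,k,\gamma,\kappa,(d_{jt})$ are fixed, and $n$ is sufficiently large. Constants may depend on these parameters.

## 3. COMPARING STRATEGIES WITHOUT A METRIC

### 3.1 Runs and Quotas

Consider a finite set of *states*, each a probability vector on $[\ell]$. Each state $v$ is either *terminal* or *movable*. A movable state has a distribution $P_v$ on states whose mean is $v$. A multiset $X$ of $n$ states is a distribution matrix up to the order of its rows, so $F(X)$ is well defined.

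A *run* starts from a random multiset $X_0$ and makes a bounded number of *moves*. A move replaces one copy of a movable state $v$ by an outcome. Given $X_0$, the earlier moves, their outcomes and the choice of $v$, the outcome must have law $P_v$. We write $u_v$ for the number of moves from $v$, and $X_{\rm end}$ for the final multiset.

**LEMMA 1.** *Consider two runs with the same law of $X_0$, and quotas $N_v$ for the movable states. Suppose that:*

*(i) with probability at least $1-\delta$, the first run has $u_v\le N_v$ for all $v$;*

*(ii) with probability at least $1-\delta'$, every movable $v$ either has $u'_v\ge N_v$ in the second run or is absent from $X'_{\rm end}$.*

*Then $\mathbb EF(X'_{\rm end})\ge\mathbb EF(X_{\rm end})-\delta-\delta'$ for every symmetric metric $F$.*

It therefore suffices to bound how often a cheap strategy can use each state, and to fill all these quotas in any order.

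### 3.2 Two Labels: The Quota Algorithm

In this subsection $\ell=2$, and every question has label 1 with prior probability $p\in(0,1)$. Every answer comes from a fresh worker who is correct with probability $q\in(1/2,1)$. Regularity is not assumed.

The *margin* of a question is its number of votes for label 1 minus its number of votes for label 2. For an integer $Z\ge1$ and $\delta\in(0,1)$, let

$$\Delta=\sqrt{2B\ln(2Z/\delta)},\qquad N_z=\Big\lfloor \frac{B}{|z|+1}+\frac{|z|\Delta}{2}\Big\rfloor .$$

The *Quota Algorithm* repeatedly asks any question whose margin $z$ satisfies $|z|<Z$, provided that fewer than $N_z$ answers have so far been requested at margin $z$. It stops when no question qualifies.

**THEOREM 1.** *In this model the Quota Algorithm uses at most $(2H_Z-1)B+Z^2\Delta/2$ answers, where $H_Z=\sum_{i\le Z}1/i$. For every symmetric metric and every strategy $\pi$ that uses at most $B$ answers, its value is at least*

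$$\mathrm{val}_F(\pi)-\delta-\frac{2n}{\min(p,1-p)}\Big(\frac{1-q}{q}\Big)^Z.$$

**EXAMPLE 1.** Let $n=10^6$, $B=3n$ and $p=1/2$. For $q=0.8$, take $Z=15$ and $\delta=0.001$. The algorithm uses fewer than $6B$ answers and loses less than $0.005$ under every symmetric metric. For $q=0.6$, take $Z=51$ and $\delta=0.0005$. The same guarantee then costs less than $12B$. Driving every question to margin $\pm Z$ would cost about $8.3B$ and $85B$, respectively.

## 4. ONLINE ASSIGNMENT ALGORITHM

With different workers there is no common margin, so we construct a substitute. Let $A\in[3,(\ln n)^2]$ be a parameter. The algorithm will drive some questions to error probability $e^{-A}$.

Let $s_0$ be a sufficiently large constant integer. The letters $c,C$ denote positive constants that do not depend on $s_0$, while $O(\cdot)$ and $\Omega(\cdot)$ may depend on it. Put

$$S=\max\{s_0,\lceil(A+\ln 2\ell)^{1/4}\rceil\},\qquad g_s=(s+1)^4-s^4,$$

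and fix an integer $J$ with $J^4\ge17\max d_{jt}$.

### 4.1 A Ladder of Posteriors

For a label $j$ and a *level* $s\in[s_0,JS]$, the state $(j,s)$ is the probability vector whose $t$-th entry is proportional to $\exp(-s^4d_{jt})$. It is movable if $s\le S$. A terminal state has an entry of at least $1-e^{-A}/2$.

The *successors* of a movable state $(j,s)$ are $(j,s+1)$ and the states $(o,Js)$ for $o\ne j$. A move to one of the latter is a *flip*. Each question also makes a *first move*, from $Q^0_i$, whose successors are the states $(o,s_0)$. In either case, $x^o$ denotes the successor with label $o$.

**LEMMA 2.** *(a) Let $\rho_t=\exp(-(s+1)^4d_{jt})$. A probability vector $y$ with $2\rho_t\le y_t/y_j\le1$ for all $t\ne j$ is a convex combination $\sum_o\lambda_o(y)x^o$ of the successors of $(j,s)$. The weights are unique, linear in $y$, and at least $e^{-Cs^4}$.*

*(b) The same holds for the successors of a first move, with $s=s_0$, if all $y_t\ge e^{-s_0^4/2}$.*

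The lemma applies to $v=(j,s)$ and to $v=Q_i^0$, and we define $P_v(x^o)=\lambda_o(v)$. By Bayes' rule, observing the channel

$$W(o\mid t)=\lambda_o(v)\,x^o_t/v_t\tag{2}$$

turns the posterior $v$ into $x^o$ with probability $\lambda_o(v)$. Real workers can produce this channel exactly. The *load* of a set of answers on label $j$ is the sum of the strengths $I_{w,j}$ of the workers who gave them.

**LEMMA 3.** *Starting at any position in the worker sequence, one can use the next workers' answers to a question to produce an outcome whose law, given the true label, is exactly (2). A first move takes $O(1)$ answers. A move from $(j,s)$ has load at most $Cs^4$ on $j$, and expected load at most $4s^3+Cs^2$ if the true label is $j$.*

### 4.2 Quotas on the Ladder

Let $B_j=k\sum_w I_{w,j}$, so that $cn\le B_j\le Cn$. For a suitable constant $C_0$ independent of $s_0$, let

$$f(s)=(1+C_0s_0/s)\,s^{-4}.$$

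**LEMMA 4.** *For every strategy $\pi$ with HIT size $k$ there is a run on the ladder, started from the independent outcomes of the $n$ first moves, such that:*

*(a) $\mathbb EF(X_{\rm end})\ge\mathrm{val}_F(\pi)-\omega_F(e^{-A})$ for every symmetric metric $F$;*

*(b) with probability at least $1-S2^{-\sqrt n}$, we have $u_{(j,s)}\le\kappa B_jf(s)$ for all movable $(j,s)$.*

Filling the quotas of label $j$ takes a load of about $\kappa B_j\sum_{s\le S}4/s\approx\kappa B_j\ln A$. This sum is the source of the overhead.

### 4.3 The Harmonic Algorithm

The quotas depend on future workers, but their ratios do not. Algorithm 1 therefore fills them proportionally. Let $\lambda_{j,s}$ be the probability that a move from $(j,s)$ is not a flip. Let $h=\lceil k(\kappa\ln A+C_1)\rceil$, where $C_1$ is a large constant chosen after $s_0$.

```
Algorithm 1  Harmonic Assignment (HIT size ℓh)
Phase 1: Perform the first move of every question, ℓh questions at a time.
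Phase 2: For each label j, deal the questions in state (j,s0) evenly to h slots.
         Each HIT contains the current question of every slot.
         A slot of label j handles its questions one after another:
  1: s = s0
  2: perform a move from (j,s) using Lemma 3
  3: if the move is a flip or s = S, go to the next question
  4: with probability f(s+1) / (f(s) λ_{j,s}), set s = s+1 and go to line 2
  5: otherwise go to the next question
```

**THEOREM 2.** *On regular instances, Algorithm 1 has overhead at most $\kappa\ell\ln A+O(1)$. It uses neither the metric, nor $m$, nor the future workers. For every symmetric metric $F$, its value is at least*

$$\mathrm{OPT}_F-\omega_F(e^{-A})-\exp(-n^{1/4}).$$

**COROLLARY 1.** *On regular instances, with a suitable choice of $A$, Algorithm 1 is:*

*(a) $(1/n)$-universal for all symmetric metrics, with overhead at most $\kappa\ell\ln\ln n+O(1)$;*

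*(b) $\varepsilon$-universal for Accuracy and all F-scores, with overhead at most $\kappa\ell\ln\ln(1/\varepsilon)+O(1)$, for any $\varepsilon\in[1/n,1/10]$.*

## 5. LOWER BOUNDS

An F-score with $1-\alpha=e^{-a}$ rewards spending the whole budget on about $B/a$ questions of the target label, each verified to error about $e^{-a}$. Different labels and different scales of $a$ can share little of this work.

**THEOREM 3.** *Consider any regular instance with identical workers, and any strategy of any HIT size.*

*(a) If the strategy is $\varepsilon$-universal for all F-scores, with $\varepsilon\in[1/n,1/10]$, its overhead is at least $\ell\ln\ln(1/\varepsilon)-O(1)$.*

*(b) If it is $\varepsilon$-universal for all pass/fail metrics, with $\varepsilon\in[0,1)$, its overhead is at least $(1-\varepsilon)\ell\ln\ln n-O(1)$.*

In each of the three cases with $\kappa=1$, the optimal worst-case overhead at tolerance $1/n$ is therefore

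$$\ell\ln\ln n+O(1).$$

The leading term depends on neither the priors nor the workers' quality. Serving all symmetric metrics costs only an additive constant more than serving the F-scores of [1]. Part (b) shows that the growth in $n$ persists at constant tolerance.

## 6. RELATED WORK

**Task Assignment:** QASCA [1] optimizes the next HIT for a given metric. CrowdScreen [2] designs filtering strategies for given cost and error requirements. Chen et al. [3] and Hu and Frazier [4] study Bayesian budget allocation with additive rewards. Karger et al. [5] and Khetan and Oh [6] obtain order-optimal budgets for the misclassification rate, with workers of unknown quality. Manino et al. [7] analyze uncertainty sampling as a random walk, with qualities revealed on arrival as here. Each of these works fixes the objective. We know of no earlier bound, beyond the simple ones in Section 1, for one strategy that competes under all symmetric metrics.

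**Comparison of Experiments:** Comparing data sources across all decision problems goes back to Blackwell [8] and Le Cam [9]. Mu et al. [10] treat large samples. Li and Liu [11] rank experiments under optimal sequential sampling, where the sampling rule may depend on the decision problem. Here one sampling rule must serve every problem. Liang et al. [12] find attention strategies that are optimal across decision problems in a Gaussian model with one payoff-relevant quantity. Omnipredictors [13] serve many losses with one predictor, but do not choose which noisy answers to buy.

**Techniques:** The stack coupling and least action argument in Lemma 1 come from abelian particle systems [14, 15]. The hints in Lemma 4 use the splitting of posteriors of Aumann and Maschler [16]. Lemma 3 combines likelihood-ratio testing [17] with exact simulation in the spirit of Bernoulli factories [18]. Spending equally on every scale is familiar from universal restarts [19] and best-arm identification [20]. Our contribution is to show that harmonic quotas dominate arbitrary adaptive strategies for all symmetric metrics, at optimal cost.

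## 7. CONCLUSIONS AND FUTURE WORK

On regular instances, not knowing the evaluation metric costs a factor $\Theta(\log\log n)$ in the worst case. We identified this factor up to an additive constant for three standard worker models. That constant is large in Theorem 2 and has not been optimized, whereas Theorem 1 is explicit.

Three questions remain: (1) the leading constant for different, arbitrary confusion matrices with $\ell\ge3$; (2) the overhead when worker qualities must be learned; and (3) correlated questions, such as those linked by transitivity in entity resolution.

# APPENDIX

We use the standard Chernoff, Hoeffding and (maximal) Azuma inequalities. On regular instances, one answer changes any log-likelihood ratio by at most $\ln(1/\gamma)$, and $c\le I_{w,j}\le C$.

## A. PROOF FOR LEMMA 1

Each run can be generated by a randomized rule that, given its past, chooses the next state or stops. Couple the runs as follows. Give them the same $X_0$ and independent randomness for their rules. For each movable $v$, draw an independent stack $\xi_{v,1},\xi_{v,2},\dots$ of samples from $P_v$. In both runs, the $r$-th move from $v$ has outcome $\xi_{v,r}$. Each run keeps its law.

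After $u_v$ moves from each state $v$, the multiplicity of $v$ is

$$X(u)_v=(X_0)_v-u_v+\#\{(v',r):r\le u_{v'},\ \xi_{v',r}=v\}.$$

Consequently,

$$u\le\tilde u\ \text{ and }\ u_v=\tilde u_v\quad\Longrightarrow\quad X(u)_v\le X(\tilde u)_v.\tag{3}$$

Extend the first run, whose final counts are $u$, by replaying the second. Whenever the replay needs a stack entry not yet used, make that move. Suppose the replay has counts $\hat u$ and needs a new entry at $v$. The extended run then has counts $\max(u,\hat u)$, which agree with $\hat u$ at $v$. By (3), the move is legal.

Each added outcome is a fresh sample with mean $v$. The function $F(Q)$ is convex in each row, since it is a maximum of functions linear in that row. Hence

$$\mathbb EF(X(\max(u,u')))\ge\mathbb EF(X(u)).$$

It remains to show that $u\le u'$ when the events in (i) and (ii) both hold. Otherwise, consider the first move at which the first run's counts would exceed $u'$, and let it be from $v$. Just before it, $v$ is present, and the counts are at most $u'$ with equality at $v$. By (3), $v$ is present in $X(u')$. Thus $u'_v\ge N_v$ and $u_v>N_v$, a contradiction.

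So $\max(u,u')=u'$ with probability at least $1-\delta-\delta'$. Since $F\in[0,1]$, the lemma follows. ∎

## B. PROOF FOR THEOREM 1

**Freezing.** We first describe a modification that is also used in Appendix E. Suppose every terminal state has an entry of at least $1-\eta/2$. When the posterior of question $i$ reaches a terminal state $v$, draw a substitute label $t_i'\sim v$ with fresh randomness. Generate all later answers to $i$ from $t_i'$. For the other questions put $t'_i=t_i$.

Resampling a coordinate from its conditional law preserves the joint law. So $T'$ and the transcript are distributed as $T$ and the original transcript. Also $\Pr(t_i\ne t'_i)\le\eta$. The result $R$ that $\pi$ would select from this transcript therefore satisfies

$$\mathbb EF(T,R)\ge\mathbb EF(T',R)-\omega_F(\eta)=\mathrm{val}_F(\pi)-\omega_F(\eta).$$

The substitute answers carry no further information about $T$. If $X$ is the posterior given the real observations, then

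$$\mathbb EF(X)\ge\mathrm{val}_F(\pi)-\omega_F(\eta).\tag{4}$$

**Quotas.** Take as states the posteriors at margins $-Z,\dots,Z$, with $\pm Z$ terminal. Put $r=(1-q)/q$. Then (4) holds with $\eta=2r^Z/\min(p,1-p)$. The real answers of the frozen strategy form a run with at most $B$ moves.

Fix $1\le z<Z$ and condition on $T$. Define $\psi_i(x)=0$ for $x<z$. For $x\ge z$, define $\psi_i(x)=r^{x-z}/q$ if $t_i=1$, and $\psi_i(x)=1/q$ if $t_i=2$. Using the current counts, let

$$Y=u_z-u_{z-1}+\sum_i\psi_i(\text{margin of }i).$$

Asking a question changes $Y$ by the following amounts in expectation.

| Margin | $t_i=1$ | $t_i=2$ |
|---|---|---|
| $x<z-1$ | $0$ | $0$ |
| $z-1$ | $-1+q/q=0$ | $-1+r\le0$ |
| $z$ | $1+(r-1)-r=0$ | $1-q/q=0$ |
| $x>z$ | $\psi_i(x)\,(qr+(1-q)/r-1)=0$ | $0$ |

All increments lie in $[-1,1]$, because $1/q\le2$ and $(1-r)/q\le1$. Since $Y$ starts at $0$ and $\psi_i\ge0$, Azuma's inequality gives

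$$\Pr(u_z-u_{z-1}>\Delta)\le e^{-\Delta^2/(2B)}=\delta/(2Z).$$

The same argument applies to negative margins. So with probability at least $1-\delta$, we have $u_z\le u_{z'}+(z-z')\Delta$ for all $0\le z'\le z<Z$, and symmetrically below zero. Averaging over $z'$ and using $\sum u_{z'}\le B$ gives $u_z\le N_z$.

The Quota Algorithm satisfies condition (ii) of Lemma 1 with $\delta'=0$. Lemma 1, (4) and $\omega_F(\eta)\le n\eta$ give the value bound. Summing the $N_z$ gives the cost. ∎

## C. PROOF FOR LEMMA 2

(a) Scale each successor so that its largest entry is 1, and let $V$ have these vectors as columns. Let $V_0$ have the same column $j$, and unit vectors as its other columns. Put $\tau=e^{-J^4s^4}$ and $\rho=\min_{t\ne j}\rho_t$. Since $(s+1)^4\le16s^4$, the choice of $J$ gives $\tau\le e^{-s^4}\rho\le\rho/(8\ell)$.

In the maximum row-sum norm, $\|V-V_0\|\le\ell\tau$ and $\|V_0^{-1}\|\le2$. The vector $V_0^{-1}y/y_j$ has entries $1$ and $y_t/y_j-\rho_t$, all in $[\rho,1]$. By the Neumann series, $V$ is invertible, and $V^{-1}y/y_j$ differs from this vector by at most $4\ell\tau\le\rho/2$ in each entry.

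Undoing the scaling and using $y_j\ge1/\ell$, we obtain weights of at least $\rho/(2\ell)$. They sum to 1 because $y$ and all $x^o$ are probability vectors.

(b) Use $V_0=I$ and $\tau=e^{-s_0^4}$. Then $V^{-1}y$ differs from $y$ by at most $2\ell\tau\le e^{-s_0^4/2}/2$ in each entry. ∎

We record some consequences. Every entry of (2) is at least $e^{-Cs^4}$. For $v=(j,s)$ and $o\ne j$, we have $\lambda_ox^o_o\le v_o\le e^{-s^4}$ and $x_o^o\ge1/2$. Also $x_j^j\ge v_j$. Hence

$$W(j\mid j)\ge\lambda_{j,s}\ge1-2\ell e^{-s^4},\qquad W(j\mid t)=W(j\mid j)\,e^{-g_sd_{jt}}.\tag{5}$$

In particular $f(s+1)/f(s)\le(s/(s+1))^4\le\lambda_{j,s}$, so line 4 of Algorithm 1 uses a valid probability.

## D. PROOF FOR LEMMA 3

**Channels with positive entries.** Let $W'$ be an $\ell\times\ell$ stochastic matrix with entries at least $\zeta$. The maximum-likelihood label from $b$ answers is wrong with probability at most $\ell e^{-cb}$. For $b=\lceil C\ln(2/\zeta)\rceil$ this is at most $\zeta/4$.

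Let $U$ be the channel from the truth to this estimate. It is determined by the matrices of the workers used, and $\|U-I\|\le\zeta/2$. The matrix $G=U^{-1}W'$ has row sums 1 and satisfies $\|G-W'\|\le\zeta$, so it is stochastic. Passing the estimate through $G$ produces $UG=W'$ exactly. This implements first moves.

**Moves from $(j,s)$.** Collect answers until their load on $j$ reaches $g_s+s^2$. This takes at most $Cs^3$ answers. Let $\Lambda_t$ be their log-likelihood ratio of $j$ against $t$. *Accept*, and output $j$, if

- $\Lambda_t\ge g_sd_{jt}+\ln4$ for all $t\ne j$, and
- an independent coin with success probability $1-s^{-4}$ succeeds.

Let $p_t$ be the acceptance probability under truth $t$. For $t\neq j$, we have $\mathbb E_te^{\Lambda_t}=1$. Markov's inequality and (5) give

$$p_t\le e^{-g_sd_{jt}}/4\le W(j\mid t)/2.$$

Also $p_j\le1-s^{-4}\le W(j\mid j)-s^{-4}/2$. Therefore

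$$W'(o\mid t)=\frac{W(o\mid t)-p_t\mathbf 1\{o=j\}}{1-p_t}$$

is a channel with entries at least $e^{-Cs^4}$. If we do not accept, we produce $W'$ from at most $Cs^4$ fresh answers. The overall channel is exactly $W$.

Under truth $j$, (1) gives $\mathbb E\Lambda_t\ge g_sd_{jt}+s^2$. By Hoeffding's inequality, $1-p_j\le s^{-4}+\ell e^{-cs}\le2s^{-4}$. The expected load is thus at most $g_s+s^2+C\le4s^3+Cs^2$. ∎

## E. PROOF FOR LEMMA 4

**Construction.** Reveal the answers of $\pi$ one at a time. We add *hints*, which $\pi$ ignores. Let $y$ be the posterior of a question given its answers and hints.

All first moves start at time zero. A move from a movable state starts when $\pi$ next asks a question resting in that state. A move *hits the boundary* when:

- for a first move, some $y_t<e^{-s_0^4/2}/\gamma$;
- for a move from $(j,s)$, some $y_t/y_j$ with $t\ne j$ leaves $[2\rho_t/\gamma,\gamma]$.

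Neither condition holds when the move starts. One answer multiplies each $y_t$ by at least $\gamma$, and each ratio by a factor in $[\gamma,1/\gamma]$. So Lemma 2 applies throughout the move, including when it hits the boundary.

At that moment we close the move by announcing the hint $o$ with probability $\lambda_o(y)x^o_{t_i}/y_{t_i}$. The posterior becomes $x^o$. When $\pi$ finishes, we close all open moves in the same way. Questions reaching terminal states are frozen as in Appendix B. Then (4) gives part (a).

**The moves form a run.** Number the moves by starting time, with the first moves first. Let $\lambda^\nu$ be the current weight vector of move $\nu$, kept equal to the indicator of its outcome once the move closes. The weights are linear in the posterior, so $\lambda^\nu$ is a martingale.

Each answer or hint changes at most one weight vector. Hence, for any labels $o_1,\dots,o_\nu$, the product $\prod_{\mu\le\nu}\lambda^\mu_{o_\mu}$ is a martingale from the start of move $\nu$ onward. Given the history at that start, the outcomes of moves $1,\dots,\nu$ are therefore independent. Move $\nu$ has outcome law $P_v$, where $v$ is its starting state.

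That history also determines the starting states of moves $1,\dots,\nu$, so the defining property of a run holds. Each move is legal, because its question has completed all its earlier moves.

**Bad moves.** Call a move from $(j,r)$ *bad* if it is a flip, or if it hits the boundary with load less than $(g_r-r^2)/\kappa$ on $j$. We claim that, however workers are chosen, a move is bad with conditional probability at most $Ce^{-cr}$.

The events that the move is a flip and that $t_i\ne j$ have total probability at most $3\ell e^{-r^4}$. Condition on $t_i=j$, and let $\Lambda_t$ be the log-likelihood ratio of $j$ against $t$ within the move. Hitting the boundary requires, for some $t\ne j$,

$$\Lambda_t>g_rd_{jt}-\ln(2/\gamma)\quad\text{or}\quad\Lambda_t<-r^4d_{jt}+\ln(1/\gamma).$$

While the load is below $(g_r-r^2)/\kappa$, (1) places the accumulated drift of $\Lambda_t$ in $[0,(g_r-r^2)d_{jt}]$. Its martingale part must therefore reach absolute value $r^2/2$ within $Cr^3$ answers. Azuma's inequality bounds the probability of this by $Ce^{-cr}$, which proves the claim.

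Call a question *$s$-exceptional* if it has a bad move at a level in $[\sqrt s,s)$. A question moves at most once from each level. So, however it is treated, it becomes $s$-exceptional with probability at most $\delta_s=C/s^5$.

To get concentration, let $Y_i$ be the supremum, over all future treatments of question $i$, of its conditional probability of being $s$-exceptional. This depends only on that question's history. It is a supermartingale, starts at no more than $\delta_s$, and equals 1 once the question is exceptional. Each observation changes at most one $Y_i$, so $\prod_i(1+Y_i)$ is a supermartingale.

The number $E_s$ of exceptional questions thus satisfies $\mathbb E2^{E_s}\le e^{\delta_sn}$. By Markov's inequality and a union bound, with probability at least $1-S2^{-\sqrt n}$,

$$E_s\le2\delta_sn+\sqrt n\le Cn/s^5\qquad\text{for all }s\le S.\tag{6}$$

**Counting.** The total load of $\pi$ on $j$ is at most $B_j$. Consider a question that starts a move from $(j,s)$. All its earlier moves hit the boundary.

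Suppose $s<2s_0$. Its first move alone took at least $s_0^4/(2\ln(1/\gamma))-2$ answers, so its load is at least $cs^4$. Hence $u_{(j,s)}\le CB_j/s^4$.

Suppose $s\ge2s_0$ and the question is not $s$-exceptional. Its last flip, or its first move if it never flipped, left it at a level $r_0\le\max(s_0,J\sqrt s)$. It then made a move that was not bad from each of $(j,r_0),\dots,(j,s-1)$. Its load is at least

$$\frac1\kappa\sum_{r=r_0}^{s-1}(g_r-r^2)\ \ge\ \frac{s^4-s_0^4-J^4s^2-s^3}{\kappa}\ \ge\ \frac{s^4}{\kappa}\Big(1-\frac{s_0}{4s}\Big),$$

where we used $s_0\ge\max(16,J^4)$. Together with (6), this gives

$$u_{(j,s)}\le\kappa B_j(1+s_0/s)/s^4+Cn/s^5.$$

Since $B_j\ge cn$, both cases give $u_{(j,s)}\le\kappa B_jf(s)$ for a constant $C_0$ independent of $s_0$. ∎

## F. PROOFS FOR THEOREM 2 AND COROLLARY 1

**Theorem 2.** The overhead is at most $\ell h/k=\kappa\ell\ln A+O(1)$.

For the analysis, append copies of the last worker so that all slots finish. In each slot of label $j$, *count* only the first

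$$n_j=\lceil\kappa B_jf(s_0)/h+n^{2/3}\rceil$$

questions, or all its questions if it has fewer.

By Lemma 3, given $T$ and all earlier events in its slot, each outcome has law (2), whenever the move starts. Different slots are independent given $T$ and the first outcomes. So the counted moves, listed question by question, form a run. Its initial law is that of Lemma 4. Its final multiset $X'_{\rm end}$ is the posterior given the first outcomes and the counted outcomes.

We verify three properties. Each of the polylogarithmically many estimates below fails with probability at most $\exp(-n^{0.3})$.

*(1) There are enough questions.* We have $Q^0_{i,j}\le\lambda_j(Q_i^0)+e^{-s_0^4}$, so $\lambda_j(Q_i^0)\ge\gamma/2$. By Hoeffding's inequality, at least $\gamma n/4$ questions enter $(j,s_0)$. On the other hand,

$$\kappa B_jf(s_0)\le C(1+C_0)n/s_0^4\le\gamma n/8$$

for large $s_0$. Since $h=O(\log\log n)$, every slot receives at least $n_j$ questions.

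*(2) The quotas are filled.* Given the first outcomes, each counted question of label $j$ independently moves from $(j,s)$ with probability $f(s)/f(s_0)$. The expected number of these moves exceeds $\kappa B_jf(s)$ by at least $n^{2/3}/\mathrm{polylog}(n)$. By Hoeffding's inequality, $u'_{(j,s)}\ge\kappa B_jf(s)$.

*(3) The counted questions finish in time.* Condition on the first outcomes and on the earlier questions of a slot. Given that the current question moves from $(j,s)$, its true label differs from $j$ with probability at most $\ell e^{-s^4}$. By Lemma 3, its expected total load is at most

$$\sum_{s=s_0}^S\frac{f(s)}{f(s_0)}(4s^3+Cs^2)\le\frac{4\ln S+O(1)}{f(s_0)}\le\frac{\ln A+O(1)}{f(s_0)}.$$

Its load never exceeds $CS^5$. By Azuma's inequality, the counted questions of the slot need load at most

$$\frac{B_j}{h}\big(\kappa\ln A+O(1)\big)+n^{3/4}.$$

Phase 1 uses $O(n/h)$ workers. The remaining real workers give each slot a load of

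$$\frac{B_j}{k}-O(n/h)\ge\frac{B_j}{h}\big(\kappa\ln A+C_1-O(1)\big).$$

This suffices when $C_1$ is large.

By (1), (2), Lemma 4 and Lemma 1, $\mathbb EF(X'_{\rm end})$ is at least $\mathrm{OPT}_F-\omega_F(e^{-A})$ minus the failure probabilities. By (3), the real algorithm observes all counted outcomes, except with the stated probability. It could then return the best result for $X'_{\rm end}$, and using its full posterior is no worse. The failure probabilities sum to at most $\exp(-n^{1/4})$. ∎

**Corollary 1.** For (a), take $A=\ln(2n^2)$ and use $\omega_F(\eta)\le n\eta$.

For (b), take $A=3\ln(1/\varepsilon)+C_2$ with $C_2$ a large constant, and let $\eta=e^{-A}$. Accuracy follows from $\omega_F(\eta)\le\eta$. Consider an F-score with target $j$, and put $\beta=1-\alpha$. Its denominator is $\alpha|R_j|+\beta\,\mathrm{Pos}$, where $R_j$ is the set returned with label $j$ and Pos counts the questions whose true label is $j$.

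Suppose $\beta\ge\sqrt\eta$. Except with probability $e^{-cn}$, we have $\mathrm{Pos}\ge\gamma n/2$. Changing $x$ true labels changes the numerator and the denominator by at most $x$, and hence the score by at most $4x/(\beta\gamma n)$. So $\omega_F(\eta)\le4\sqrt\eta/\gamma+e^{-cn}$, and Theorem 2 applies.

Suppose $\beta<\sqrt\eta$. Return label $j$ exactly on the counted questions that reach $(j,S+1)$. As in step (2), there are $\Omega(n/A)$ of them, except with probability $\exp(-n^{0.3})$. Each is wrong with conditional probability at most $\eta$. Since $1-F\le(\mathrm{FP}+\beta n)/(\alpha|R_j|)$, the value is at least $1-O(A\sqrt\eta)-2\exp(-n^{1/4})$.

In both cases the loss relative to $\mathrm{OPT}_F$ is at most $\varepsilon$. ∎

## G. PROOF FOR THEOREM 3

Fix a label $j$ and let $D_j=\min_{t\ne j}\mathrm{KL}(j,t)$. Let $a_0$ be a large constant. For $a\in[a_0,\ln n]$, put $\beta=e^{-a}$.

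**Step 1: a specialized strategy.** We show that some strategy with HIT size $k$ achieves

$$\Pr(\mathrm{TP}\ge N)\ge1-e^{-\sqrt n},\qquad\mathbb E\,\mathrm{FP}\le\beta ne^{-c\sqrt a},\tag{7}$$

where $N=(1-Ca^{-1/3})BD_j/a$.

Test a question as follows. Collect $\lceil\sqrt a\rceil$ answers. If $j$ has the largest likelihood, collect $\lceil(a+a^{2/3})/D_j\rceil$ more. Accept if, on the second group, the log-likelihood ratio of $j$ against every other label is at least $a$.

By Hoeffding's inequality, a question with true label $j$ is accepted with probability at least $1-a^{-1/3}$. Any other question passes the first stage with probability at most $e^{-c\sqrt a}$. By Markov's inequality, it then passes the second with probability at most $e^{-a}$. Testing question $i$ takes at most $Q^0_{i,j}(a/D_j)(1+Ca^{-1/3})$ answers in expectation.

Choose questions whose priors $Q^0_{i,j}$ sum to within 1 of $(1-C'a^{-1/3})BD_j/a$, where $C'$ is large. This is possible because all the priors sum to at least $\gamma n$ and $a\ge a_0$. Their tests take at most $(1-a^{-1/3})B$ answers in expectation.

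Run $k$ tests at a time, starting a new one whenever one ends. The number of workers needed is at most the total number of answers divided by $k$, plus $O(a)$. The tests are independent, and each takes $O(\log n)$ answers. So, except with probability $e^{-\sqrt n}$, they finish within $m$ workers and give $\mathrm{TP}\ge N$. Returning the questions accepted within the budget proves (7).

**Step 2: a universal strategy has many confident questions.** Let $Q$ be its final posterior, let $\theta=a^3\beta$, and put

$$G(a)=\mathbb E\,\#\{i:Q_{i,j}\ge1-\theta\}.$$

Set $(\phi,A)=(1,\ln(1/\varepsilon))$ in case (a), and $(\phi,A)=(1-\varepsilon,\ln n)$ in case (b). If $A\le a_0$ the theorem is trivial. Otherwise we show that

$$G(a)\ge(\phi-Ca^{-1/3})BD_j/a\qquad(a_0\le a\le A).\tag{8}$$

*Case (a).* Use the F-score with target $j$ and $\alpha=1-\beta$. Let $\mu=\mathbb E\,\mathrm{Pos}\in[\gamma n,n]$, so that $ca\le\mu/N\le Ca$. Except with probability $e^{-\sqrt n}$, we have $|\mathrm{Pos}-\mu|\le\mu/a$.

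When $\mathrm{TP}\ge N$, we have $1-F\le(\mathrm{FP}+\beta\,\mathrm{Pos})/N$. Since $\varepsilon$ and $e^{-\sqrt n}$ are at most $\beta$, (7) shows that the universal strategy, with its optimal result, satisfies

$$\mathbb E(1-F)\le\frac{\beta\mu}{N}(1+C/a)\le Ca\beta.\tag{9}$$

The denominator of $F$ is at most $n$, so $\mathbb E\,\mathrm{FP}\le Ca\beta n$.

We also have $1-F\ge\beta(\mathrm{Pos}-\mathrm{TP})/(\mathrm{TP}+\beta n)$. The function

$$\chi(x)=\beta\,\frac{\mu(1-1/a)-x}{x+\beta n}$$

is convex and at most 1 on $x\ge0$. Hence $\mathbb E(1-F)\ge\chi(\mathbb E\,\mathrm{TP})-e^{-\sqrt n}$. Combining this with (9) gives

$$N(1-1/a)\le(1+C/a)\,\mathbb E\,\mathrm{TP}+2\beta n.$$

Thus $\mathbb E\,\mathrm{TP}\ge N(1-C/a)$. The expected number of returned questions with $1-Q_{i,j}>\theta$ is at most $\mathbb E\,\mathrm{FP}/\theta\le CN/a$. This proves (8).

*Case (b).* Use the metric $\mathbf 1\{\mathrm{TP}\ge N,\ \mathrm{FP}\le\beta n\}$. By (7) and Markov's inequality, the universal strategy passes with probability at least $1-\varepsilon-Ce^{-c\sqrt a}$.

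Suppose it returns more than $N/a$ questions with $1-Q_{i,j}>\theta$. Given its data, FP is then a sum of independent indicators with mean at least $\theta N/a\ge ca\beta n$. Since $\beta n\ge1$, Chernoff's inequality bounds the conditional probability of passing by $e^{-ca}$.

So with probability at least $1-\varepsilon-Ce^{-c\sqrt a}$, at least $N(1-1/a)$ questions have $Q_{i,j}\ge1-\theta$. This proves (8).

**Step 3: confidence costs answers.** Choose $t$ with $\mathrm{KL}(j,t)=D_j$. Let $K_j$ be the expected number of answers spent on questions whose true label is $j$. On such a question, each answer increases $\ln(Q_{i,j}/Q_{i,t})$ by $D_j$ in expectation. Therefore

$$\sum_i\mathbb E\Big[Q_{i,j}\ln\frac{Q_{i,j}}{Q_{i,t}}\Big]=\sum_i\mathbb E\Big[\mathbf 1\{t_i=j\}\ln\frac{Q_{i,j}}{Q_{i,t}}\Big]\le n\ln(1/\gamma)+D_jK_j.$$

Let $Y_i=-\ln(1-Q_{i,j})$. We have $Q_{i,t}\le1-Q_{i,j}$, and $x\ln\frac{x}{1-x}\ge-\ln(1-x)-\ln2$ on $(0,1)$. Hence

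$$D_jK_j+Cn\ge\sum_i\mathbb EY_i=\int_0^\infty\mathbb E\,\#\{i:Y_i\ge y\}\,dy.$$

Substituting $y=a-3\ln a$ and applying (8), the integral is at least

$$\int_{a_0}^AG(a)(1-3/a)\,da\ \ge\ BD_j\big(\phi\ln A-O(1)\big).$$

Since $B\ge\gamma n$ and $D_j\ge\gamma$, we get $K_j\ge B(\phi\ln A-O(1))$. Every answer is counted in exactly one $K_j$. Summing over the $\ell$ labels shows that the overhead is at least $\phi\,\ell\ln A-O(1)$. ∎
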